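\documentclass{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

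\title{On Necessary and Sufficient Conditions for Uniformly Time-Varying Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which time-variations can be certified by uniformly time-varying Control Barrier Functions (CBFs) $b(x)+\bl(t)$, where $b$ is locally Lipschitz and directionally differentiable. Wiltz and Dimarogonas gave a sufficient condition that bounds the decrease of $\bl$ by a convex or concave class~$\calK$ function. For bounded $\bl$, we remove this restriction and obtain a condition that is also necessary, provided that the ascent rate of $b$ is finite somewhere on its domain. Our main result concerns shiftable CBFs that attain all levels under consideration, and systems with a compact input set, convex velocity sets and linear growth. We construct one increasing function $\phi$ and one extended class~$\calK_e$ function, both independent of $\bl$, with which $\phi(b(x))-\phi(-\bl(t))$ is a time-varying CBF in the lower Dini sense if and only if the sets $\{x\,|\,b(x)+\bl(t)\geq0\}$ are forward control invariant. The rescaling leaves these sets unchanged, and $\bl$ may be unbounded and jump upwards. A corresponding equivalence is proved for several constraints whose bounded shifts vary independently under continuous rate bounds. In one example, our conditions certify finite-time convergence where the earlier condition cannot. In another, rescaling shortens the certified time exponentially.
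\end{abstract}

\begin{IEEEkeywords}
Control Barrier Functions, Time-Varying Constraints, Input Constraints, Converse Theorems, Nonsmooth Analysis
\end{IEEEkeywords}

\section{Introduction}

Control Barrier Functions (CBFs) reduce the satisfaction of a state constraint to a pointwise inequality on the input~\cite{Wieland,Ames}. Constraints that change over time occur in temporal logic tasks~\cite{Lindemann} and when a safe set has to be recovered by a deadline~\cite{Chen,Gadginmath}. Under input constraints, even a time-invariant CBF is expensive to compute. One would therefore like to compute it once and use it for as many time-variations as possible.

To this end, Wiltz and Dimarogonas~\cite{WD24,WD} study \emph{uniformly time-varying CBFs}
\begin{align}
\label{eq:B}
B(t,x):=b(x)+\bl(t),
\end{align}
where $\bl$ takes values in $[0,\Lambda]$ and $b$ is \emph{$\Lambda$-shiftable}, meaning that it satisfies the CBF inequality with an extended class~$\calK_e$ function $\alpha$ wherever $b\geq-\Lambda$. Their main result \cite[Thm.~4]{WD} states that \eqref{eq:B} is a time-varying CBF if $\bl$ is piecewise differentiable, jumps only upwards, and
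\begin{align}
\label{eq:old}
\dot{\bl}\geq-\alpha_\lambda(\bl),\qquad \alpha_\lambda(\xi)\leq-\alpha(-\xi)\quad\forall\xi\in[0,\Lambda],
\end{align}
for a convex or concave class~$\calK$ function $\alpha_\lambda$. Shiftable CBFs are synthesized in~\cite{WDpred}. The extension to equivariant systems in~\cite{WDequi} retains the convexity or concavity requirement, which originates in the comparison lemmas of~\cite{WDnote,WD}. Sufficient feasibility conditions for shrinking super-level sets under input constraints are also derived in~\cite{Gadginmath}.

These results leave open how far \eqref{eq:old} is from what the system can actually do. We show that it loses in two ways. The first is the shape restriction on $\alpha_\lambda$, which is superfluous. The second is the monotonicity of $\alpha$, through which one slow outer level set of $b$ limits the speed on all inner ones. This loss is unavoidable for \eqref{eq:B}. Under standard hypotheses on the dynamics, however, it vanishes once the \emph{values} of $b$ are rescaled, that is, for
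\begin{align}
\label{eq:Btilde}
\widetilde B(t,x):=\phi(b(x))-\phi(-\bl(t))
\end{align}
with a suitable strictly increasing $\phi$. This function is again uniformly time-varying, and it has the same zero super-level sets as \eqref{eq:B}.

For locally Lipschitz and directionally differentiable $b$, as considered in~\cite{WD}, we prove the following.
\begin{enumerate}
\item For $\Lambda<\infty$, the theorem of~\cite{WD} holds without convexity or concavity. If the ascent rate of $b$ is finite at some state of the domain, we characterize all $\bl$ for which \eqref{eq:B} is a time-varying CBF (Theorem~\ref{thm:fixed}).
\item Let the system have a compact input set, convex velocity sets and linear growth. Let $b$ be $\Lambda$-shiftable, with $\Lambda=\infty$ allowed, and attain all levels between $-\Lambda$ and $0$. Then there is an explicit $\phi$, independent of $\bl$, such that \eqref{eq:Btilde} is a time-varying CBF \emph{exactly when} its zero super-level sets are forward control invariant (Theorem~\ref{thm:main}). Thus, no certificate for the invariance of these sets can admit further time-variations. One extended class~$\calK_e$ function serves all $\bl$, and it can be made linear for those with a common positive lower bound.
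\item For the same systems, we obtain a corresponding equivalence for several constraints whose bounded shifts vary independently under continuous rate bounds (Theorem~\ref{thm:multi}). For such shifts, this answers the question on compatible time-varying CBFs raised in the conclusion of~\cite{WD}.
\end{enumerate}

Several ingredients are known. Changing a decay rate by rescaling is classical for Lyapunov functions~\cite{Praly,GSW,Kellett}. Level-wise rate limits under input constraints are used for differentiable functions in~\cite{Brunke,Fan}. That a CBF inequality can fail merely because of how a set is represented is emphasized, for time-invariant sets, in~\cite{Lin}. Tangency criteria for moving sets belong to viability theory~\cite{Aubin,FPR}. To our knowledge, the new point is that a single rescaling removes the entire gap for all time-variations at once. For nonsmooth $b$, the difficulty is that the limiting rate is only known to be measurable, whereas the CBF inequality must hold at every state.

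\emph{Notation:} Class~$\calK$ functions (on $\R_{\geq0}$) and extended class~$\calK_e$ functions (on $\R$) are continuous, strictly increasing and zero at zero. Functions of time are set in boldface. The lower Dini derivative is
\[
dg(z;v):=\liminf_{\eps\downarrow0}\frac{g(z+\eps v)-g(z)}{\eps},
\]
and $g$ is \emph{directionally differentiable} if this is always a limit. A function $\by$ is \emph{left upper semicontinuous} if $\limsup_{t\uparrow t_0}\by(t)\leq\by(t_0)$ at every $t_0$ after the initial time.

\section{Preliminary Results}

This section fixes the notions of CBFs and collects the invariance results used later. Consider
\begin{align}
\label{eq:sys}
\dot x=f(x,u),\qquad u\in\calU\subseteq\R^m,
\end{align}
where $x\in\R^n$, $\calU$ is nonempty and $f$ is locally Lipschitz. A \emph{trajectory} is an absolutely continuous solution for a measurable input. A family of sets $\calS(t)$ is \emph{forward control invariant} if, for all $t_0\geq0$ and $x_0\in\calS(t_0)$, some trajectory with $\bx(t_0)=x_0$ satisfies $\bx(t)\in\calS(t)$ for all $t\geq t_0$.

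Throughout, $b$ and $b_1,\dots,b_k$ are locally Lipschitz, directionally differentiable functions from $\R^n$ to $\R$. For $\Lambda\in(0,\infty]$, we write
\[
\calI:=[0,\Lambda]\cap\R,\qquad \calJ:=[-\Lambda,\infty)\cap\R,
\]
and $\calC_\xi:=\{x\,|\,b(x)\geq-\xi\}$, so that $\calC_\infty=\R^n$. The \emph{ascent rate} of $b$ at $x$ is
\[
H(x):=\sup_{u\in\calU}db(x;f(x,u)).
\]

\begin{definition}[Shiftable CBF~\cite{WD}]
The function $b$ is a \emph{$\Lambda$-shiftable CBF} with extended class~$\calK_e$ function $\alpha$ if $H(x)\geq-\alpha(b(x))$ for all $x\in\calC_\Lambda$.
\end{definition}

\begin{definition}[Time-Varying CBF]
\label{def:tv}
Let $B(t,x)=g(x)+\bmu(t)$ with $g$ locally Lipschitz and $\bmu$ left upper semicontinuous. Then $B$ is a \emph{time-varying CBF} on $\calD$ with extended class~$\calK_e$ function $\beta$ if $\calD$ contains $\{x\,|\,B(t,x)\geq0\}$ for each $t$ and, for all $t\geq0$ and $x\in\calD$,
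\begin{align}
\label{eq:tv}
\sup_{u\in\calU}dB(t,x;1,f(x,u))\geq-\beta(B(t,x)).
\end{align}
\end{definition}

We use the lower Dini derivative, as in~\cite{WDpred,WDequi}. In~\cite{WD}, it is additionally assumed to be a limit; we return to this in Section~\ref{sec:construction}. Note that
\begin{align}
\label{eq:sum}
dB(t,x;1,v)\geq dg(x;v)+d\bmu(t;1),
\end{align}
with equality if $g$ is directionally differentiable.

A \emph{shift} is a left upper semicontinuous function $\bl:\R_{\geq0}\to\calI$. All functions $\bl$ admitted in~\cite{WD} are shifts. At this low regularity, the next lemma takes the place of the comparison principle.

\begin{lemma}
\label{lem:passage}
Let $\by:[t_0,t_1]\to\R$ be left upper semicontinuous, with $d\by(t;1)>-\infty$ on $[t_0,t_1)$ and $\by(t_1)<\by(t_0)$. For $\xi$ in $\mathcal Y:=(\by(t_1),\by(t_0))$, put $\sigma(\xi):=\sup\{t\,|\,\by(t)\geq\xi\}$. Then
\[
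\sigma(\xi)<t_1,\qquad\by(\sigma(\xi))=\xi,\qquad d\by(\sigma(\xi);1)\leq0 .
\]
If, moreover, $r:\mathcal Y\to(0,\infty)$ is measurable and $d\by(t;1)\geq-r(\by(t))$ whenever $\by(t)\in\mathcal Y$, then $\int_{\mathcal Y}d\xi/r(\xi)\leq t_1-t_0$.
\end{lemma}
\begin{proof}
Semicontinuity gives $\by(\sigma(\xi))\geq\xi$, hence $\sigma(\xi)<t_1$. After this time, $\by<\xi$. Therefore $d\by(\sigma(\xi);1)\leq0$, and this derivative would be $-\infty$ if $\by(\sigma(\xi))>\xi$. This proves the first part.

It follows that $\sigma$ is strictly decreasing. Thus it is differentiable almost everywhere, with $\int_{\mathcal Y}|\sigma'|\leq t_1-t_0$. At a point of differentiability, $\eps_h:=\sigma(\xi-h)-\sigma(\xi)\downarrow0$ as $h\downarrow0$, and
\[
h=\by(\sigma(\xi))-\by(\sigma(\xi)+\eps_h)\leq(r(\xi)+o(1))\,\eps_h .
\]
Hence $|\sigma'(\xi)|\geq1/r(\xi)$, and integration gives the claim.
\end{proof}

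In particular, the safety guarantee \cite[Cor.~2]{WD} carries over.

\begin{corollary}[Forward Invariance]
Let $B$ and $\beta$ be as in Definition~\ref{def:tv}. Let $\bx$ be a trajectory with right-continuous input $\bm u$, and put $\by(t):=B(t,\bx(t))$. If $\by(0)\geq0$ and
\[
dB(t,\bx(t);1,f(\bx(t),\bm u(t)))\geq-\beta(\by(t))
\]
for all $t$, then $\by(t)\geq0$ for all $t$.
\end{corollary}
\begin{proof}
The function $\by$ is left upper semicontinuous. Since $g$ is locally Lipschitz, the left-hand side equals $d\by(t;1)$. If $\by(t_1)<\xi<0$, Lemma~\ref{lem:passage} yields the contradiction $0\geq d\by(\sigma(\xi);1)\geq-\beta(\xi)>0$.
\end{proof}

To relate \eqref{eq:tv} to the \emph{existence} of safe trajectories, we use the usual hypotheses of viability theory.

\begin{assumption}
\label{ass:sys}
The set $\calU$ is compact, each $f(x,\calU)$ is convex, and $\|f(x,u)\|\leq L(1+\|x\|)$ for some constant $L$.
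\end{assumption}

This covers globally Lipschitz input-affine systems with compact convex $\calU$. Without some such hypothesis, even a differentiable time-invariant CBF need not have a control invariant zero super-level set~\cite{Hirsch}. The next statement is \cite[Thms.~3.3.5 and 3.5.2]{Aubin}, combined with Filippov's selection lemma~\cite{Filippov}.

\begin{theorem}[Viability and Compactness]
\label{thm:viab}
Let Assumption~\ref{ass:sys} hold.
\begin{enumerate}
\item[(a)] Let $\calS\subseteq\R\times\R^n$ be closed. Suppose that for each $z=(t,x)\in\calS$ there is $u\in\calU$ with
\[
\liminf_{\eps\downarrow0}\tfrac1\eps\operatorname{dist}\big(z+\eps(1,f(x,u)),\calS\big)=0.
\]
Then each $(t_0,x_0)\in\calS$ is the initial point of a trajectory on $[t_0,\infty)$ with graph in $\calS$.
\item[(b)] Every sequence of trajectories with a common initial point has a subsequence that converges to a trajectory, uniformly on bounded intervals.
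\end{enumerate}
\end{theorem}

\begin{lemma}
\label{lem:traj}
Let Assumption~\ref{ass:sys} hold.
\begin{enumerate}
\item[(a)] For a trajectory with $\bx(0)=x$, the quotients $(\bx(\eps)-x)/\eps$ stay bounded as $\eps\downarrow0$, their accumulation points lie in $f(x,\calU)$, and
\begin{align}
\label{eq:short}
b(\bx(\eps))\leq b(x)+H(x)\eps+o(\eps).
\end{align}
\item[(b)] Let $\bmu_1,\dots,\bmu_k$ be continuous, and let $\calS(t):=\{x\,|\,b_i(x)+\bmu_i(t)\geq0\ \forall i\}$. Suppose that for all $t\geq0$ and $x\in\calS(t)$ there is $u\in\calU$ with $db_i(x;f(x,u))+d\bmu_i(t;1)>0$ for every $i$ such that $b_i(x)+\bmu_i(t)=0$. Then $\calS(t)$ is forward control invariant.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Up to $o(1)$, the quotient equals $\frac1\eps\int_0^\eps f(x,\bm u(s))\,ds$, which lies in the compact convex set $f(x,\calU)$. Along any sequence on which it tends to $v$, the Lipschitz continuity of $b$ gives $(b(\bx(\eps))-b(x))/\eps\to db(x;v)\leq H(x)$.

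(b) For the given $u$, we have $x+\eps f(x,u)\in\calS(t+\eps)$ for all small $\eps>0$. Apply Theorem~\ref{thm:viab}(a) to the graph of $\calS(\cdot)$.
\end{proof}

\section{Exact Conditions for Uniformly Time-Varying CBFs}

We first introduce the quantity that limits how fast the sets $\calC_\xi$ can shrink. We then state both characterizations, prove them, and apply the second one to a time-varying constraint.

\subsection{The Level Rate of a Shiftable CBF}

\begin{assumption}
\label{ass:b}
The function $b$ is a $\Lambda$-shiftable CBF with $\alpha$, where $\Lambda\in(0,\infty]$, and it attains every value in $-\calI$.
\end{assumption}

\begin{definition}[Level Rate]
Under Assumption~\ref{ass:b}, let $\kappa(\xi):=-\alpha(-\xi)$. The \emph{level rate} of $b$ is
\[
\rho(\xi):=\inf\{H(x)\,|\,b(x)=-\xi\},\qquad\xi\in\calI .
\]
\end{definition}

Unlike $\kappa$, the level rate need be neither monotone nor continuous. The level sets need not be compact.

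\begin{proposition}
\label{prop:rho}
Under Assumptions~\ref{ass:sys} and~\ref{ass:b}, the supremum defining $H$ is attained. The function $\rho$ satisfies $\rho\geq\kappa$, is bounded on compact subsets of $\calI$, and is Lebesgue measurable.
\end{proposition}
\begin{proof}
The map $v\mapsto db(x;v)$ is Lipschitz and $\calU$ is compact, so the supremum is attained. Shiftability gives $\rho\geq\kappa$. A segment joining a point of level $0$ to a point of level $-\xi$ meets all levels in between, and $H$ is bounded on it. Hence $\rho$ is bounded on $[0,\xi]$.

For fixed $u$, the function $db(\cdot;f(\cdot,u))$ is a pointwise limit of continuous functions. The supremum over $u$ may be restricted to a countable dense set, so $H$ is Borel. The set $\{\rho<c\}=\calI\cap(-b)(\{H<c\})$ is a continuous image of a Borel set. It is therefore analytic, and thus Lebesgue measurable \cite[Thm.~21.10]{Kechris}.
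\end{proof}

For $\eta,\xi\in\calI$, we can now define
\begin{align}
\label{eq:T}
T(\eta,\xi):=\int_\eta^\xi\frac{d\zeta}{\rho(\zeta)}\quad\text{if }\eta<\xi,
\end{align}
with $T(\eta,\xi):=0$ otherwise, and
\begin{align}
\label{eq:ell}
\bm\ell(t;\xi):=\min\{\eta\in[0,\xi]\,|\,T(\eta,\xi)\leq t\}.
\end{align}
By Proposition~\ref{prop:rho}, $T(\cdot,\xi)$ is finite, continuous and strictly decreasing on $(0,\xi]$, with limit $T(0,\xi)\leq\infty$ at zero. Thus $\bm\ell(\cdot;\xi)$ is continuous and nonincreasing, starts at $\xi$, and satisfies
\begin{align}
\label{eq:clock}
T(\bm\ell(t;\xi),\xi)=t\qquad\text{while }\bm\ell(t;\xi)>0 .
\end{align}

\subsection{Characterizing the Admissible Shifts}

The first theorem treats \eqref{eq:B} without rescaling. It requires neither of the two assumptions above.

\begin{theorem}[Unscaled CBFs]
\label{thm:fixed}
Let $\Lambda<\infty$ and let $\calL$ be a nonempty family of shifts. Consider the statements:
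\begin{enumerate}
\item[(a)] There is one $\beta$ with which $b+\bl$ is a time-varying CBF on $\calC_\Lambda$ for every $\bl\in\calL$.
\item[(b)] There is a continuous, strictly increasing $a:\calJ\to\R$ such that, for all $x\in\calC_\Lambda$, $\bl\in\calL$ and $t\geq0$,
\begin{align}
\label{eq:sandwich}
H(x)\geq-a(b(x)),\qquad d\bl(t;1)\geq a(-\bl(t)).
\end{align}
\end{enumerate}
Then (b) implies (a). If $H$ is finite at some point of $\calC_\Lambda$, for instance if $\calU$ is compact, then (a) implies (b). Moreover, if (b) holds and some $\bl\in\calL$ has $\bl(0)>0=\inf_t\bl(t)$, then $b$ is $\Lambda$-shiftable.
\end{theorem}

The choice $a=\alpha$ gives the following result, which contains \cite[Thm.~4 and Cor.~5]{WD}.

\begin{corollary}
\label{cor:noconvex}
Let $b$ be a $\Lambda$-shiftable CBF with an arbitrary extended class~$\calK_e$ function $\alpha$, and let $\Lambda<\infty$. Then there is one $\beta$ with which $b+\bl$ is a time-varying CBF on $\calC_\Lambda$ for every shift satisfying $d\bl(t;1)\geq\alpha(-\bl(t))$ for all $t\geq0$.
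\end{corollary}

By Theorem~\ref{thm:fixed}, a monotone speed limit is inherent in \eqref{eq:B}. To overcome it, let Assumptions~\ref{ass:sys} and~\ref{ass:b} hold. Define on $\calI$ the continuous, strictly increasing weight
\[
w(\xi):=\begin{cases}\kappa(\xi)&\text{if }\Lambda<\infty,\\ \kappa(\min\{\xi,1\})\,e^{T(1,\xi)}&\text{if }\Lambda=\infty,\end{cases}
\]
and the rescaling
\begin{align}
\label{eq:phi}
\phi(s):=\begin{cases}s&\text{if }s\geq0,\\[2pt] \displaystyle-\int_0^{-s}\frac{w(\zeta)}{\rho(\zeta)}\,d\zeta&\text{if }s\in-\calI.\end{cases}
\end{align}
If $\Lambda<\infty$, continue $\phi$ with slope one to the left of $-\Lambda$. By Proposition~\ref{prop:rho}, $\phi$ is strictly increasing and locally Lipschitz. Near each $-\xi$ with $\xi\in\calI\setminus\{0\}$, its difference quotients have a positive lower bound.

\begin{theorem}[Rescaled CBFs]
\label{thm:main}
Let Assumptions~\ref{ass:sys} and~\ref{ass:b} hold, and let $\phi$ be given by \eqref{eq:phi}. There is an extended class~$\calK_e$ function $\beta$ such that, for every shift $\bl$, the following are equivalent:
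\begin{enumerate}
\item[(i)] The sets $\calC_{\bl(t)}$ are forward control invariant.
\item[(ii)] $d\bl(t;1)\geq-\rho(\bl(t))$ for all $t\geq0$.
\item[(iii)] $T(\bl(t_1),\bl(t_0))\leq t_1-t_0$ for all $0\leq t_0\leq t_1$.
\item[(iv)] $\widetilde B(t,x)=\phi(b(x))-\phi(-\bl(t))$ is a time-varying CBF on $\calC_\Lambda$ with $\beta$.
\end{enumerate}
\end{theorem}

\begin{remark}
The speed limits in \eqref{eq:old}, Corollary~\ref{cor:noconvex} and Theorem~\ref{thm:main} are ordered as $\alpha_\lambda\leq\kappa\leq\rho$, and by (i) the last one cannot be exceeded. The equivalence of (i) and (ii) is a tangency criterion of the kind found in~\cite{Aubin,FPR}; it concerns only the states with $b(x)=-\bl(t)$. The essential statement is (iv), which holds on all of $\calC_\Lambda$. It includes a positive ascent rate of $\widetilde B$ at the unsafe states, uniformly in $\bl$, even when $\bl$ decreases at the limiting speed.
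\end{remark}

\subsection{Proof of Theorem~\ref{thm:fixed}}

We first determine exactly when the comparison inequality behind \cite[Lemmas~6 and~7]{WD} can be satisfied. A supremum similar to \eqref{eq:beta} is suggested in~\cite{WD} for computing $\beta$ numerically. What has to be shown is that it is of extended class~$\calK_e$.

\begin{lemma}
\label{lem:comp}
Let $\Lambda\in(0,\infty]$, and let $a:\calJ\to\R$ be continuous and strictly increasing. An extended class~$\calK_e$ function $\beta$ with
\begin{align}
\label{eq:comp}
a(p)-a(q)\leq\beta(p-q)\qquad\forall p\in\calJ,\ q\in-\calI
\end{align}
exists if and only if the restriction $a|_{-\calI}$ and its inverse are uniformly continuous. This always holds for $\Lambda<\infty$. When it holds, the smallest such $\beta$ on $\calJ$ is
\begin{align}
\label{eq:beta}
\beta(s)=\sup\{a(q+s)-a(q)\,|\,q\in-\calI,\ q+s\in\calJ\}.
\end{align}
\end{lemma}
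\begin{proof}
For $R\geq0$, let $\omega_R(h)$ and $\nu_R(h)$ be the supremum and the infimum of the increments of $a$ over the intervals of length $h$ in $\calJ\cap(-\infty,R]$. Only lengths $h$ that occur are considered. The two uniform continuity conditions say that
\begin{align}
\label{eq:moduli}
\lim_{h\downarrow0}\omega_R(h)=0,\qquad\nu_R(h)>0\ \text{ for }h>0
\end{align}
for $R=0$. They are necessary, because \eqref{eq:comp} implies $\omega_0(h)\leq\beta(h)$ and $\nu_0(h)\geq-\beta(-h)$.

Conversely, let \eqref{eq:moduli} hold for $R=0$. Splitting intervals at zero and using the compactness of $[0,R]$ gives \eqref{eq:moduli} for every $R$. By subdivision, $\omega_R$ is finite. Define $\beta$ by \eqref{eq:beta}. Then $\beta(0)=0$ and, for $0\leq s<s'\leq R$,
\[
\nu_R(s'-s)\leq\beta(s')-\beta(s)\leq\omega_R(s'-s).
\]
On the negative side, $\beta(-h)=-\nu_0(h)$. For $h<h'$ in $\calI$,
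\[
\nu_0(h'-h)\leq\nu_0(h')-\nu_0(h)\leq2\,\omega_0(h'-h).
\]
The first inequality follows by splitting an interval of length $h'$ into two of lengths $h$ and $h'-h$. The second follows by enlarging an interval of length $h$ to one of length $h'$ within $-\calI$, which adds at most two pieces of length at most $h'-h$.

Thus $\beta$ is continuous and strictly increasing on $\calJ$. If $\Lambda<\infty$, continue it with slope one. Inequality \eqref{eq:comp} and minimality are immediate from \eqref{eq:beta}.
\end{proof}

\begin{remark}
\label{rem:unbounded}
Convexity or concavity enters \cite[Thms.~4 and~5]{WDequi} only through an inequality implied by \eqref{eq:comp}, so it can be dropped there too. For $\Lambda=\infty$, on the other hand, concavity is not sufficient: if $a(-\xi)=-\sqrt\xi$, then $\nu_0(1)=0$. The assertion in \cite[Lemma~7]{WD} about an unbounded range is therefore valid only if $\beta$ may depend on a finite bound of the range.
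\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Assume (b), and take $\beta$ from Lemma~\ref{lem:comp}. By \eqref{eq:sum} and \eqref{eq:sandwich}, the left-hand side of \eqref{eq:tv} is at least
\[
-a(b(x))+a(-\bl(t))\geq-\beta(b(x)+\bl(t)),
\]
which proves (a).

Assume (a), and let $H(x_0)<\infty$ with $x_0\in\calC_\Lambda$. Since \eqref{eq:sum} holds with equality, all derivatives $d\bl(t;1)$ are bounded below by $-H(x_0)-\beta(b(x_0)+\Lambda)$. Let $\calP$ be the set of pairs $(\xi,c)=(\bl(t),d\bl(t;1))$ with $\bl\in\calL$, $t\geq0$ and $c<\infty$. This set is nonempty. Indeed, by semicontinuity the bounded set $\{t\geq0\,|\,\bl(t)\geq t\}$ has a largest element $t^*$, and then $d\bl(t^*;1)\leq1$. Define the infimal convolution
\[
a(s):=\inf_{(\xi,c)\in\calP}\{c+\beta(s+\xi)\},
\]
which is finite. For $s<s'$, the difference $a(s')-a(s)$ lies between the minimum and the maximum of $\beta(s'+\xi)-\beta(s+\xi)$ over $\xi\in[0,\Lambda]$. Hence $a$ is continuous and strictly increasing.

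By (a), $-H(x)\leq c+\beta(b(x)+\xi)$ for all $x\in\calC_\Lambda$ and $(\xi,c)\in\calP$. This is the first inequality in \eqref{eq:sandwich}. The second follows from $a(-\xi)\leq c+\beta(0)$, and it is trivial where $d\bl(t;1)=\infty$.

Finally, let (b) hold and $\bl(0)>0=\inf_t\bl(t)$. For $0<\xi<\bl(0)$, Lemma~\ref{lem:passage} provides a time with $\bl(t)=\xi$ and $d\bl(t;1)\leq0$. Thus $a(-\xi)\leq0$, and by continuity $a(0)\leq0$. So $\alpha:=a-a(0)\geq a$, continued to $\R$, shows that $b$ is $\Lambda$-shiftable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assumptions~\ref{ass:sys} and~\ref{ass:b} hold throughout this subsection. The identity $\phi'(-\xi)=w(\xi)/\rho(\xi)$ is available only for almost every $\xi$, so the chain rule does not give (iv). Instead, we show that the system can keep up with $\bm\ell$, and we read off the CBF inequality from the resulting trajectories.

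\begin{lemma}
\label{lem:ascent}
For all $\xi\in\calI$ and $x\in\calC_\xi$, there is a trajectory with $\bx(0)=x$ and $b(\bx(t))\geq-\bm\ell(t;\xi)$ for all $t\geq0$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:viab}(b), it suffices to find for every small $\delta>0$ a trajectory $\bx_\delta$ from $x$ with
\begin{align}
\label{eq:approx}
b(\bx_\delta(t+\delta))\geq-\max\{\bm\ell(t;\xi),\delta\}\qquad\forall t\geq0 .
\end{align}
For $\xi=0$, apply Lemma~\ref{lem:traj}(b) with $\bmu\equiv\delta$, using $\rho(\delta)>0$.

Now let $0<\delta<\xi$. On $[\delta,\xi]$, the function $1/\rho$ is measurable and bounded by $1/\kappa(\delta)$. The Vitali--Carath\'eodory theorem \cite[Thm.~2.25]{Rudin} states that an integrable real function is majorized \emph{everywhere} by lower semicontinuous functions whose integrals are arbitrarily close to its own. Truncate such a majorant at $1/\kappa(\delta)$ and add a small constant. This gives a bounded lower semicontinuous $g$ with
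\[
g>\frac1\rho\ \text{ on }[\delta,\xi],\qquad\int_\delta^\xi\Big(g-\frac1\rho\Big)\leq\delta .
\]
Put $G(\eta):=\int_\eta^\xi g$. Let $\bmu(t):=G^{-1}(t)$ for $t\leq G(\delta)$, and $\bmu(t):=\delta$ afterwards. Then $\bmu$ is continuous and nonincreasing, with $\bmu(0)=\xi$. For $t<G(\delta)$, lower semicontinuity gives
\[
\eps=\int_{\bmu(t+\eps)}^{\bmu(t)}g\geq\big(g(\bmu(t))-o(1)\big)\big(\bmu(t)-\bmu(t+\eps)\big).
\]
Hence $d\bmu(t;1)\geq-1/g(\bmu(t))>-\rho(\bmu(t))$. For $t\geq G(\delta)$, we have $d\bmu(t;1)=0>-\rho(\delta)$.

At every state of level $-\bmu(t)$, some input achieves an ascent rate of at least $\rho(\bmu(t))$. Lemma~\ref{lem:traj}(b) therefore yields a trajectory from $x$ with $b(\bx_\delta(t))\geq-\bmu(t)$ for all $t$. For $\eta:=\max\{\bm\ell(t;\xi),\delta\}$, we have $G(\eta)\leq T(\eta,\xi)+\delta\leq t+\delta$. So $\bmu(t+\delta)\leq\eta$, which proves \eqref{eq:approx}.
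\end{proof}

\begin{lemma}
\label{lem:rescaled}
For every $\xi\in\calI$,
\begin{align}
\label{eq:expansion}
\phi(-\bm\ell(\eps;\xi))=\phi(-\xi)+w(\xi)\eps+o(\eps)\quad\text{as }\eps\downarrow0 .
\end{align}
Moreover, for every $x$ with $b(x)=-\xi$, the function $\tilde b:=\phi\circ b$ satisfies $d\tilde b(x;v)\geq w(\xi)$ for some $v\in f(x,\calU)$.
\end{lemma}
\begin{proof}
For $\xi=0$, all terms in \eqref{eq:expansion} vanish. For $\xi>0$ and small $\eps$, the difference $\phi(-\bm\ell(\eps;\xi))-\phi(-\xi)$ is the integral of $w/\rho$ over $[\bm\ell(\eps;\xi),\xi]$. By \eqref{eq:clock}, it lies between $w(\bm\ell(\eps;\xi))\eps$ and $w(\xi)\eps$. The continuity of $w$ gives \eqref{eq:expansion}.

Choose $v\in f(x,\calU)$ with $db(x;v)=H(x)$, and let $\bx$ be the trajectory from Lemma~\ref{lem:ascent}. By \eqref{eq:short},
\begin{align*}
b(x+\eps v)&=b(x)+H(x)\eps+o(\eps)\\
&\geq b(\bx(\eps))-o(\eps)\geq-\bm\ell(\eps;\xi)-o(\eps).
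\end{align*}
Applying the increasing, locally Lipschitz function $\phi$ and using \eqref{eq:expansion}, we get $\tilde b(x+\eps v)\geq\tilde b(x)+w(\xi)\eps-o(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Construction of $\beta$.} Define a continuous, strictly increasing function $\tilde\alpha$ on $\phi(\calJ)$ by
\[
\tilde\alpha(s):=\alpha(s)\ \ (s\geq0),\qquad\tilde\alpha(\phi(-\xi)):=-w(\xi)\ \ (\xi\in\calI).
\]
If $\Lambda<\infty$, Lemma~\ref{lem:comp} applies to $\tilde\alpha$ with $-\phi(-\Lambda)$ in place of $\Lambda$. If $\Lambda=\infty$, then $w$ is locally Lipschitz on $[1,\infty)$, with $w'=w/\rho$ almost everywhere. Hence $\phi(-\xi)-\phi(-1)=w(1)-w(\xi)$ for $\xi\geq1$. So $\tilde\alpha$ is affine with slope one to the left of $\phi(-1)$. We continue it in this way to all of $\R$, and Lemma~\ref{lem:comp} applies again.

In both cases, we obtain $\beta$, independent of $\bl$, with
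\begin{align}
\label{eq:comptilde}
\tilde\alpha(p)-\tilde\alpha(q)\leq\beta(p-q)\quad\forall p\in\phi(\calJ),\ q\in\phi(-\calI).
\end{align}
We also note that, by \eqref{eq:ell}, statement (iii) is equivalent to
\begin{align}
\label{eq:above}
\bl(t+\eps)\geq\bm\ell(\eps;\bl(t))\qquad\forall t,\eps\geq0 .
\end{align}

\emph{(i)$\Rightarrow$(ii).} Let $b(x)=-\bl(t)$. There is a trajectory with $\bx(0)=x$ and $\bl(t+\eps)\geq-b(\bx(\eps))$ for all $\eps\geq0$. By \eqref{eq:short}, $d\bl(t;1)\geq-H(x)$. Take the infimum of $H$ over the level set.

\emph{(ii)$\Rightarrow$(iii).} This is Lemma~\ref{lem:passage} with $r=\rho$.

\emph{(iii)$\Rightarrow$(i).} Combine Lemma~\ref{lem:ascent} with \eqref{eq:above}.

\emph{(iii)$\Rightarrow$(iv).} Write $\widetilde B=\tilde b+\tilde\bl$ with $\tilde\bl(t):=-\phi(-\bl(t))$. The function $\tilde b$ is locally Lipschitz and $\tilde\bl$ is left upper semicontinuous. The zero super-level sets are $\calC_{\bl(t)}\subseteq\calC_\Lambda$. By \eqref{eq:above} and \eqref{eq:expansion},
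\[
d\tilde\bl(t;1)\geq-w(\bl(t))=\tilde\alpha(-\tilde\bl(t)).
\]
Furthermore, for all $x\in\calC_\Lambda$,
\[
\sup_{u\in\calU}d\tilde b(x;f(x,u))\geq-\tilde\alpha(\tilde b(x)).
\]
For $b(x)\leq0$, this is Lemma~\ref{lem:rescaled}. For $b(x)>0$, it holds because $\tilde b=b$ near $x$. Adding the two inequalities and using \eqref{eq:sum} and \eqref{eq:comptilde} gives \eqref{eq:tv}.

\emph{(iv)$\Rightarrow$(ii).} If $\bl(t)=0$, then $d\bl(t;1)\geq0\geq-\rho(0)$. Otherwise, let $b(x)=-\bl(t)$, and let $c_0>0$ bound the difference quotients of $\phi$ near $b(x)$ from below. Fix $\theta>0$. Since $\widetilde B(t,x)=0$, some $v\in f(x,\calU)$ satisfies $d\widetilde B(t,x;1,v)>-c_0\theta$. For small $\eps>0$, therefore,
\begin{align*}
\phi(-\bl(t+\eps))&\leq\phi(b(x+\eps v))+c_0\theta\eps\\
&\leq\phi(b(x+\eps v)+\theta\eps).
\end{align*}
As $\phi$ is strictly increasing, $\bl(t+\eps)\geq-b(x+\eps v)-\theta\eps$. Thus $d\bl(t;1)\geq-H(x)-\theta$. Let $\theta\downarrow0$ and take the infimum of $H$ over the level set.
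\end{proof}

\subsection{Application to Time-Varying Constraints}

Consider a constraint $h(x)+\bm\gamma(t)\geq0$ with $b\leq h$. In \cite[Sec.~III-E]{WD}, it is enforced by seeking a shift $\bl\leq\bm\gamma$ that satisfies \eqref{eq:old}. With Theorem~\ref{thm:main}, the best choice is explicit.

\begin{corollary}
Let Assumptions~\ref{ass:sys} and~\ref{ass:b} hold, and let $\bm\gamma:\R_{\geq0}\to\calI$ be arbitrary. Then
\[
\bl^*(t):=\max\{\xi\in\calI\,|\,T(\bm\gamma(s),\xi)\leq s-t\ \ \forall s\geq t\}
\]
is the pointwise largest shift below $\bm\gamma$ that satisfies (i)--(iv).
\end{corollary}
\begin{proof}
The set contains $0$, and it is bounded by $\bm\gamma(t)$, as seen from $s=t$. By monotone convergence, it contains its supremum. If $\bl\leq\bm\gamma$ satisfies (iii), then $T(\bm\gamma(s),\bl(t))\leq T(\bl(s),\bl(t))\leq s-t$, so $\bl\leq\bl^*$.

To verify \eqref{eq:above} for $\bl^*$, we may assume $\eta:=\bm\ell(\eps;\bl^*(t))>0$. For $s\geq t+\eps$ with $\bm\gamma(s)<\eta$, \eqref{eq:clock} gives
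\[
T(\bm\gamma(s),\eta)=T(\bm\gamma(s),\bl^*(t))-\eps\leq s-t-\eps .
\]
Hence $\eta\leq\bl^*(t+\eps)$, which proves (iii). Since $T(\xi,\xi')>0$ for $\xi<\xi'$, (iii) also implies left upper semicontinuity.
\end{proof}

\subsection{Discussion}

The design remains decoupled: $\phi$ and $\beta$ are functions of one variable and are computed once. A shift satisfying (ii) may be generated online, whereas $\bl^*$ uses the future of $\bm\gamma$.

Exactness refers to the given family of sets $\calC_\xi$. A function with differently shaped level sets may perform better, and we do not optimize over such shapes. Like~\cite{WD}, we establish the CBF inequality, and we make no claim on the continuity of a feedback satisfying it.

\section{Compatibility of Several Uniformly Time-Varying CBFs}

Several CBF inequalities can be imposed together only if one input satisfies all of them, a property known as control sharing~\cite{Xu}. We show that, for independently varying shifts, rescaling makes this property equivalent to invariance.

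Let $\Lambda<\infty$ and $\calD:=\{x\,|\,b_i(x)\geq-\Lambda\ \forall i\}$. Let $r_i:(0,\Lambda]\to(0,\infty)$ be continuous, but not necessarily monotone. Denote by $\calL_i$ the family of shifts with $d\bl(t;1)\geq-r_i(\bl(t))$ whenever $\bl(t)>0$. For $\xi\in(0,\Lambda]$, define
\[
w_i(\xi):=\xi\min_{\eta\in[\xi,\Lambda]}r_i(\eta),\qquad\phi_i(-\xi):=-\int_0^\xi\frac{w_i}{r_i},
\]
and put $w_i(0):=0$ and $\phi_i:=0$ on $\R_{\geq0}$.

The weight $w_i$ is continuous and strictly increasing, and $0<w_i(\xi)/r_i(\xi)\leq\xi$. After continuation along its tangent at $-\Lambda$, the function $\phi_i$ is thus continuously differentiable on $\R$, with $\phi_i'>0$ on $\R_{<0}$. Consequently,
\[
\widetilde B_i(t,x):=\phi_i(b_i(x))-\phi_i(-\bl_i(t))
\]
is nonnegative exactly when $b_i(x)+\bl_i(t)\geq0$.

\begin{theorem}[Several Constraints]
\label{thm:multi}
In this setting, there are extended class~$\calK_e$ functions $\beta_i$, depending only on $r_i$, such that under Assumption~\ref{ass:sys} the following are equivalent:
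\begin{enumerate}
\item[(a)] For all $\bl_1\in\calL_1,\dots,\bl_k\in\calL_k$, the sets $\{x\,|\,b_i(x)+\bl_i(t)\geq0\ \forall i\}$ are forward control invariant.
\item[(b)] For each $x\in\calD$, there is $u\in\calU$ with $db_i(x;f(x,u))\geq r_i(-b_i(x))$ for every $i$ such that $b_i(x)<0$.
\item[(c)] For all $\bl_1\in\calL_1,\dots,\bl_k\in\calL_k$, $t\geq0$ and $x\in\calD$, there is $u\in\calU$ with
\[
d\widetilde B_i(t,x;1,f(x,u))\geq-\beta_i(\widetilde B_i(t,x))\qquad\forall i .
\]
\end{enumerate}
The equivalence of (b) and (c) holds without Assumption~\ref{ass:sys}.
\end{theorem}
\begin{proof}
Put $\tilde\alpha_i(\phi_i(-\xi)):=-w_i(\xi)$ for $\xi\in\calI$, and $\tilde\alpha_i(s):=s$ for $s>0$. Obtain $\beta_i$ from Lemma~\ref{lem:comp} applied to $\tilde\alpha_i$. Define $\bm\ell_i$ by \eqref{eq:T} and \eqref{eq:ell} with $r_i$ in place of $\rho$. While positive, $\bm\ell_i(\cdot;\xi)$ solves $\dot{\bm\ell}_i=-r_i(\bm\ell_i)$, so it belongs to $\calL_i$.

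\emph{(b)$\Rightarrow$(c).} Take $u$ from (b). The chain rule gives
\[
d(\phi_i\circ b_i)(x;f(x,u))\geq-\tilde\alpha_i(\phi_i(b_i(x))),
\]
where both sides vanish if $b_i(x)\geq0$. The function $\tilde\bl_i:=-\phi_i(-\bl_i)$ satisfies $d\tilde\bl_i(t;1)\geq-w_i(\bl_i(t))=\tilde\alpha_i(-\tilde\bl_i(t))$. For $\bl_i(t)>0$, this holds because $\phi_i$ is nondecreasing and differentiable. For $\bl_i(t)=0$, it holds because $\tilde\bl_i\geq0$. Now use \eqref{eq:sum} and \eqref{eq:comp}.

\emph{(c)$\Rightarrow$(b) and (a)$\Rightarrow$(b).} Given $x\in\calD$, choose $\bl_i:=\bm\ell_i(\cdot;\max\{-b_i(x),0\})$. For $b_i(x)<0$, the inequality in (c) at $t=0$ reads
\[
\phi_i'(b_i(x))\big(db_i(x;f(x,u))-r_i(-b_i(x))\big)\geq0,
\]
which gives (b). Under (a), some trajectory from $x$ satisfies $b_i(\bx(\eps))\geq-\bl_i(\eps)$ for all $i$ and $\eps$. Any accumulation point $v=f(x,u)$ from Lemma~\ref{lem:traj}(a) then satisfies (b).

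\emph{(b)$\Rightarrow$(a).} Fix $t_0$, put $\xi_i:=\bl_i(t_0)$, and let $b_i(x)\geq-\xi_i$ for all $i$. For $0<\delta<\min\{1,\Lambda\}$, the continuous functions
\[
\bmu_i(t):=\max\{\bm\ell_i((1-\delta)t;\xi_i),\delta\}
\]
take values in $[\delta,\Lambda]$ and satisfy $d\bmu_i(t;1)>-r_i(\bmu_i(t))$. By (b) and Lemma~\ref{lem:traj}(b), some trajectory from $x$ keeps all $b_i+\bmu_i$ nonnegative. Letting $\delta\downarrow0$ and using Theorem~\ref{thm:viab}(b), we obtain a trajectory with $b_i(\bx(t))\geq-\bm\ell_i(t;\xi_i)$ for all $i$ and $t$. Finally, $\bm\ell_i(t;\xi_i)\leq\bl_i(t_0+t)$ by Lemma~\ref{lem:passage}.
\end{proof}

\section{On the Construction of the Rescaling $\phi$ and the Function $\beta$}
\label{sec:construction}

Often, only a lower bound on the level rate is known. For $\Lambda<\infty$, any continuous positive lower bound on $(0,\Lambda]$ can serve as $r_1$ in Theorem~\ref{thm:multi} with $k=1$, provided that the supremum defining $H$ is attained.

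For smooth data, \eqref{eq:phi} itself can be made regular enough for the stricter conventions of~\cite{WD}.

\begin{proposition}
Let Assumptions~\ref{ass:sys} and~\ref{ass:b} hold. Let $b$ be continuously differentiable, with $\{x\,|\,-\xi\leq b(x)\leq0\}$ compact for all $\xi\in\calI$. Then $\alpha$ can be chosen such that $\phi|_{-\calI}$ is continuously differentiable. In particular, $\tilde b$ is directionally differentiable, and $\tilde\bl$ is piecewise continuously differentiable whenever $\bl$ is.
\end{proposition}
\begin{proof}
The function $H$ is continuous. By compactness, $\rho$ is attained and lower semicontinuous. At a minimizer for $\xi>0$, we have $H>0$ and hence $\nabla b\neq0$. Every neighborhood of the minimizer thus meets all nearby levels, so $\rho$ is also upper semicontinuous at $\xi$. Replacing $\kappa(\xi)$ by $\min\{\xi,1\}\kappa(\xi)$ preserves shiftability and ensures $w(\xi)/\rho(\xi)\to0$ as $\xi\downarrow0$.
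\end{proof}

The examples in~\cite{WD} show that a nonlinear $\alpha$ can be less conservative than a linear one. Away from the level zero, this advantage disappears under rescaling.

\begin{proposition}[Linear $\beta$]
Let Assumptions~\ref{ass:sys} and~\ref{ass:b} hold, and let $c>0$ and $0<\delta<\Lambda$. There is a strictly increasing, locally Lipschitz $\phi$ such that (i)--(iv) are equivalent with $\beta(s)=cs$ for all shifts $\bl\geq\delta$.
\end{proposition}
\begin{proof}
Put $\phi(-\xi):=-e^{cT(\delta,\xi)}$ for $\xi\in\calI$ with $\xi\geq\delta$. Continue $\phi$ with slope $M:=\max\{2/\delta,\,c/\kappa(\delta/2)\}$ on $[-\delta,0]$, with $\phi'=c/(1+\alpha)$ on $\R_{>0}$, and with slope one to the left of $-\Lambda$. Then $\phi(-\delta)=-1$, $\phi(-\delta/2)\geq0$ and $\phi(0)\geq1$.

We claim that $\widetilde H(x):=\sup_ud\tilde b(x;f(x,u))\geq-c\,\tilde b(x)$ on $\calC_\Lambda$.
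\begin{itemize}
\item If $b(x)<-\delta$, the proof of Lemma~\ref{lem:rescaled} applies with the weight $w(\xi)=-c\,\phi(-\xi)$.
\item If $-\delta\leq b(x)\leq-\delta/2$, then $\widetilde H\geq M\kappa(\delta/2)\geq c\geq-c\,\tilde b$.
\item If $-\delta/2<b(x)\leq0$, then $\widetilde H\geq0\geq-c\,\tilde b$.
\item If $b(x)>0$, then $\widetilde H\geq-c\,\alpha(b)/(1+\alpha(b))\geq-c\geq-c\,\tilde b$.
\end{itemize}
Statement (iii) gives $\tilde\bl(t+\eps)\geq e^{-c\eps}\tilde\bl(t)$, so $d\tilde\bl(t;1)\geq-c\tilde\bl(t)$. Together with \eqref{eq:sum}, this proves (iv). The other implications are unchanged.
\end{proof}

The bound $\delta>0$ cannot be omitted. Take $\dot x=u$ with $|u|\leq1$, $b(x)=-|x|$, and $\bl(t)=\max\{1-t,0\}$, which satisfies (i). With a linear $\beta$, inequality \eqref{eq:tv} at $x=0$ would give $d\by(t;1)\geq-c\by(t)$ for $\by:=\phi(0)-\phi(-\bl)$. By Lemma~\ref{lem:passage}, $\by$ could then not reach zero at $t=1$.

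\section{Analytic Examples}

Three examples separate the conditions above. They concern the shape restriction, the monotonicity restriction, and unbounded shifts.

\subsection{Single Integrator: Finite-Time Convergence}

Let $\dot x=u$ with $|u|\leq1$, let $\Lambda=1$, and put
\[
q(y):=\sum_{j\geq1}2^{-j}e^{-|y-2^j|/2},\qquad\kappa(\xi):=\frac{\xi}{q(-\ln\xi)}
\]
for $\xi\in(0,1]$. Set $\kappa(0):=0$, and $\kappa(\xi):=\kappa(1)\xi$ for $\xi>1$. Since $\ln q$ is $\frac12$-Lipschitz, $\kappa$ is of class~$\calK$. Moreover,
\[
t^*:=\int_0^1\frac{d\xi}{\kappa(\xi)}=\int_0^\infty q(y)\,dy\leq4 .
\]
Let $V$ be the inverse of $\xi\mapsto\int_0^\xi1/\kappa$, so that $V'=\kappa(V)$. Then $b(x):=-V(|x|)$ is a continuously differentiable shiftable CBF with $\rho=\kappa$. Corollary~\ref{cor:noconvex} admits $\bl(t)=V(\max\{t^*-t,0\})$, which passes from $1$ to $0$ in time at most $4$.

In contrast, \emph{no} shift satisfying \eqref{eq:old} ever passes from a positive value to $0$, however $\alpha$ and $\alpha_\lambda$ are chosen. By Lemma~\ref{lem:passage}, it suffices to show that $1/\alpha_\lambda$ is not integrable at zero. For convex $\alpha_\lambda$, this follows from $\alpha_\lambda(\xi)\leq\alpha_\lambda(1)\xi$. For concave $\alpha_\lambda$, the quotient $\xi/\alpha_\lambda(\xi)$ is nondecreasing. Since $\alpha_\lambda\leq\rho=\kappa$, it is at least $q(2^j)\geq2^{-j}$ on $[e^{-2^j},e^{-2^{j-1}}]$. Each of these intervals thus contributes at least $\frac12$ to the integral.

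\subsection{Unstable System: Exponential Gain by Rescaling}

Let $\dot x=x+u$ with $\|u\|\leq1$. Take $b(x)=-\|x\|^2$ and $\Lambda=R^2$, where $0<R<1$. Then $\rho(\xi)=2\sqrt\xi\,(1-\sqrt\xi)$, and $b$ is shiftable with $\kappa(\xi)=2(1-R)\sqrt\xi$.

Suppose that $b+\bl$ is a time-varying CBF on $\calC_\Lambda$, with any $\beta$. By Theorem~\ref{thm:fixed},
\[
d\bl(t;1)\geq a(-\Lambda)\geq-\rho(\Lambda)=-2R(1-R).
\]
Shrinking the ball from radius $R$ to the origin therefore takes time at least $R/(2(1-R))$.

The rescaling \eqref{eq:phi} gives, on $\calC_\Lambda$,
\[
\tilde b(x)=2(1-R)\big(\|x\|+\ln(1-\|x\|)\big).
\]
On the same domain, it certifies $\sqrt{\bl(t)}=\max\{1-(1-R)e^t,0\}$, which takes the time $T(0,\Lambda)=\ln\frac1{1-R}$. For $R=0.999$, the two times are at least $499.5$ and about $6.91$, respectively.

\subsection{Waypoint Tracking: Unbounded Shifts}

Let $\dot x=u$ with $\|u\|\leq1$, $b(x)=-\|x\|^2$ and $\Lambda=\infty$. This is a simplified form of the first example in~\cite{WD}, with $\rho(\xi)=\kappa(\xi)=2\sqrt\xi$.

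No single $\beta$ works for $b+\bl$ and all shifts satisfying (ii). Indeed, take $\bl=\bm\ell(\cdot;\xi)$, $t=0$ and $b(x)=-\xi-1$. Then \eqref{eq:tv} requires $2\sqrt{\xi+1}-2\sqrt\xi\geq-\beta(-1)>0$, which fails for large $\xi$.

The rescaling \eqref{eq:phi} keeps $b$ on the unit ball and replaces it by $1-2e^{\|x\|-1}$ outside. By Theorem~\ref{thm:main}, one $\beta$ then serves all these shifts, regardless of the initial distance to the waypoint.

\section{Conclusion}

We characterized the bounded shifts that turn a locally Lipschitz, directionally differentiable function with somewhere finite ascent rate into a time-varying CBF. Convexity and concavity play no role in this characterization, but monotonicity does. Under Assumptions~\ref{ass:sys} and~\ref{ass:b}, one rescaling removes that restriction as well and makes the CBF property equivalent to forward control invariance. For the same systems, a corresponding equivalence holds for several constraints with independent bounded shifts and continuous rate bounds. The case of coupled shifts and the regularity of the associated safety filters are left open.

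\end{document}
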